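\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cL}{\mathcal{L}}

\title{Spontaneous Chebyshev Acceleration in a\\ Newton-type Multilevel Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton-type multilevel optimization combines Galerkin coarse corrections with fine steps whose length is found by a line search. For a stationary smoother, the best coarse space is spanned by the lowest eigenvectors of the Hessian. We ask whether this remains true when the smoother is steepest descent with exact line search, and we show that it does not. On a quadratic, an arbitrarily small tilt of that space towards the highest eigenvector destroys the zigzag of steepest descent. From almost every starting point, in any dimension, the asymptotic convergence factor is then at most $(\sqrt K-1)/(\sqrt K+1)$ plus a term that vanishes with the tilt, where $K$ is the condition number left by the untilted space. The constant is sharp, and the method uses no momentum, stepsize schedule or randomness. Linear interpolation produces exactly such a tilt for the one-dimensional Poisson equation.
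\end{abstract}

\section{Introduction}

A multigrid method divides its work between a smoother, which removes the oscillatory part of the error, and a coarse model, which removes the rest \cite{Briggs}. For a stationary smoother the ideal division is known. If the matrix has eigenvalues $\lambda_1\le\dots\le\lambda_N$ and the smoother is a gradient step of length $1/\lambda_N$, then the best coarse space of dimension $n$ is spanned by the first $n$ eigenvectors \cite{Brannick,XuZikatanov}. We call this the \emph{spectral coarse model}. With it, the number of cycles per digit of accuracy is proportional to $\lambda_N/\lambda_{n+1}$.

Multilevel algorithms for optimization \cite{Nash,Gratton,WenGoldfarb} select their steps adaptively. In the Newton-type multilevel optimization method (NeMO) of Ho, Ko\v{c}vara and Parpas \cite{HKP}, a Newton step on the coarse space is combined with a fine step and a line search. In their Poisson experiment the fine step is steepest descent, and the two kinds of step tend to come in pairs \cite[Section 5.1]{HKP}. Because of the line search, this iteration is nonlinear even when the objective is quadratic. The global analysis in \cite{HKP}, like later ones for related methods \cite{Vanmaele,TsipinakisVoigt}, recovers the order of convergence of a single-level method. It does not describe how a coarse correction changes the stepsizes chosen afterwards.

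On a single level, the stepsizes of steepest descent with exact line search are well understood. Akaike \cite{Akaike} proved that they settle into a cycle of length two; see also \cite{Forsythe}. The resulting zigzag is slow for almost every starting point when the matrix has an eigenvalue well inside its spectrum \cite{Yu}. The square root of the condition number can be reached by prescribing reciprocal stepsizes that follow the arcsine law on the spectral interval, either deterministically \cite{PronzatoZhigljavsky} or at random \cite{Kalousek,AltschulerParrilo}. It has also long been observed that small changes to the exact stepsize lead to irregular and much faster iterations \cite{PWZ,RaydanSvaiter,DoelAscher}. Recent rigorous work on irregular gradient iterations concerns rules with memory, such as the Barzilai--Borwein method \cite{YangYuan} and cyclic steepest descent with a cycle longer than half the number of distinct eigenvalues \cite{Gu}. We know of no earlier proof, in arbitrary dimension, that a deterministic line search iteration without memory reaches the Chebyshev rate through its own dynamics.

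This paper asks whether the spectral coarse model is still the best one when the smoother performs an exact line search. Our results are as follows.
\begin{itemize}
\item We tilt one vector of the spectral coarse model by a small angle $\varphi\ne0$ towards the last eigenvector. If $\lambda_N$ is simple, then for almost every starting point the asymptotic convergence factor is at most
\[
\frac{\sqrt{\lambda_N}-\sqrt{\lambda_{n+1}}}{\sqrt{\lambda_N}+\sqrt{\lambda_{n+1}}}+\mathcal O(\varphi^2).
\]
The underlying bound (Theorem \ref{thm:main}) is explicit and does not involve the dimension.

\item We find an explicit invariant measure for the normalized gradients. It is infinite in general, but it grows slowly enough to control the time averages of almost every run.

\item We show that the constant cannot be improved, that exceptional starting points exist, and that a tilt towards eigenvector $n+1$ makes the slowest zigzag attracting.

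\item For the one-dimensional Poisson equation with mesh size $1/N$ and one coarse variable, we show that the exact lowest eigenvector gives a factor of at least $e^{-50/N^2}$. Its linear interpolant gives at most $e^{-1/N}$.
\end{itemize}

Section \ref{sec:models} reduces the algorithm to a map on a simplex and introduces the two coarse models. Section \ref{sec:conv} proves the accelerated rate and examines its sharpness. Section \ref{sec:pde} treats the Poisson equation, and Section \ref{sec:comments} discusses the limits of the analysis.

\section{Multilevel Models with Exact Line Search}\label{sec:models}

We first fix the version of NeMO to be studied and express one of its cycles in terms of two matrices. We then describe the spectral coarse model and its perturbation.

\subsection{Problem Formulation}

The fine model is
\[
\min_{\bx\in\mathbb R^N} f(\bx)=\tfrac12\bx^T\bA\bx-\mathbf c^T\bx ,
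\]
where $\bA$ is symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_N$ and orthonormal eigenvectors $\bu_1,\dots,\bu_N$. Its minimizer is $\bx_\star$. The prolongation operator $\bP\in\mathbb R^{N\times n}$ has full column rank, $1\le n\le N-2$, and the restriction operator is $\bR=\bP^T$. The \emph{coarse correction step} and the \emph{fine correction step} are
\[
\bx\leftarrow\bx-\bP(\bR\bA\bP)^{-1}\bR\nabla f(\bx)
\qquad\text{and}\qquad
\bx\leftarrow\bx-\frac{\|\nabla f(\bx)\|^2}{\nabla f(\bx)^T\bA\nabla f(\bx)}\,\nabla f(\bx).
\]
The algorithm takes a coarse step if $\bR\nabla f(\bx)\neq0$, and a fine step otherwise. This is Algorithm 1 of \cite{HKP} with the steepest descent direction and two changes: both switching tolerances are zero, and backtracking is replaced by exact line search. The name NeMO refers to this version from now on.

A coarse step makes $\bR\nabla f$ vanish. We therefore let $\bx_0$ be the result of a coarse step from the starting point, and we obtain $\bx_{k+1}$ from $\bx_k$ by one \emph{cycle}: a fine step followed by a coarse step, which may be zero. The asymptotic convergence factor is
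\[
\varrho=\limsup_{k\to\infty}\|\bx_k-\bx_\star\|^{1/k}.
\]
It depends on the starting point but not on the norm. ``Almost every'' refers to Lebesgue measure.

\subsection{The Reduced Iteration}

Let the columns of $\bQ$ be an orthonormal basis of $\operatorname{null}(\bR)$, and define
\begin{equation}\label{eq:BS}
\bB=\bQ^T\bA\bQ,\qquad
\bS=\bB-\bQ^T\bA\bP(\bR\bA\bP)^{-1}\bR\bA\bQ=(\bQ^T\bA^{-1}\bQ)^{-1}.
\end{equation}
The last equality is the usual formula for a Schur complement.

\begin{lemma}\label{lm:reduce}
Write $\nabla f(\bx_k)=\bQ\bg_k$. Then
\begin{equation}\label{eq:reduced}
\bg_{k+1}=(\bI-\theta_k^{-1}\bS)\bg_k,\qquad \theta_k=\frac{\bg_k^T\bB\bg_k}{\bg_k^T\bg_k}.
\end{equation}
\end{lemma}
\begin{proof}
The fine stepsize is $1/\theta_k$, so the gradient after the cycle is
\[
\bigl(\bI-\bA\bP(\bR\bA\bP)^{-1}\bR\bigr)(\bI-\theta_k^{-1}\bA)\bQ\bg_k .
\]
Multiply by $\bQ^T$ and use $\bR\bQ=0$.
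\end{proof}

The gradient thus evolves under $\bS$, while the line search measures curvature with $\bB$. This mismatch is the source of the acceleration.

Let $s_1<\dots<s_d$ be the distinct eigenvalues of $\bS$, with $d\ge2$. In every model below, $\bB$ acts on the $i$th eigenspace of $\bS$ as a scalar $b_i$, and the $b_i$ are not all equal. Let $p^{(k)}_i$ be the fraction of $\|\bg_k\|^2$ that belongs to this eigenspace. Then (\ref{eq:reduced}) gives $\theta_k=\theta(p^{(k)})$ and $p^{(k+1)}=Tp^{(k)}$, where
\begin{equation}\label{eq:T}
\theta(p)=\sum_i b_ip_i,\qquad
(Tp)_i=\frac{p_i(s_i-\theta(p))^2}{\sum_jp_j(s_j-\theta(p))^2}.
\end{equation}
Let $\Delta$ be the open probability simplex. The map $T$ takes $\Delta$ into itself, except on the null set where $\theta(p)\in\{s_1,\dots,s_d\}$. We use the coordinates $y_i=\log(p_i/p_1)$, $2\le i\le d$, which identify $\Delta$ with $\mathbb R^{d-1}$. In these coordinates $T$ reads
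\begin{equation}\label{eq:Ty}
y_i\mapsto y_i+2\log|s_i-\theta|-2\log|s_1-\theta|.
\end{equation}

\begin{lemma}\label{lm:jac}
The Jacobian determinant of (\ref{eq:Ty}) is
\[
J(p)=-1-2\sum_{i=1}^d p_i\,\frac{b_i-s_i}{s_i-\theta(p)}.
\]
\end{lemma}
\begin{proof}
We have $\partial\theta/\partial y_i=p_i(b_i-\theta)$, and the Jacobian matrix is a rank-one perturbation of the identity. Since $\sum_{i=1}^dp_i(b_i-\theta)=0$,
\[
J=1+\sum_{i=2}^dp_i(b_i-\theta)\Bigl(\frac2{\theta-s_i}-\frac2{\theta-s_1}\Bigr)
=1+2\sum_{i=1}^dp_i\frac{b_i-\theta}{\theta-s_i}.
\]
Now write $b_i-\theta=(b_i-s_i)+(s_i-\theta)$.
\end{proof}

The map from the starting point to $\bg_0$ is affine and onto, and $\bg_0\mapsto p^{(0)}$ is a submersion into $\Delta$ outside a null set. A property that holds for almost every $p^{(0)}$ therefore holds for almost every starting point. If $J$ never vanishes, then preimages of null sets under $T$ are null, and so almost every orbit stays in $\Delta$.

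\subsection{Connection with Steepest Descent}

For the spectral coarse model $\bP=[\bu_1,\dots,\bu_n]$ we have $\bB=\bS$, with eigenvalues $\lambda_{n+1},\dots,\lambda_N$. In this case (\ref{eq:reduced}) is ordinary steepest descent. Akaike's theorem \cite{Akaike} states that for $p^{(0)}\in\Delta$ there is a $\beta\in(0,1)$ such that
\[
p^{(2k)}\to(\beta,0,\dots,0,1-\beta),\qquad p^{(2k+1)}\to(1-\beta,0,\dots,0,\beta).
\]
The following known consequence is our point of comparison, and we include its short proof.

\begin{proposition}[\cite{Akaike,Yu}]\label{prop:akaike}
Suppose $\bB=\bS$ and $1<i<d$. For almost every starting point,
\[
\varrho^{-2}\le1+\frac{2s_1s_d}{(s_i-s_1)(s_d-s_i)}.
\]
\end{proposition}
\begin{proof}
The limits $\theta',\theta''$ of $\theta_{2k},\theta_{2k+1}$ lie in $(s_1,s_d)$ and have sum $s_1+s_d$. Hence
\[
\chi(s):=(s-\theta')(s-\theta'')=\chi(s_1)-(s-s_1)(s_d-s),\qquad \chi(s_1)>0 .
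\]
Since $J=-1$, almost every orbit has $p_i^{(k)}>0$ for all $k$. These weights tend to zero, which forces $|\chi(s_i)|\le\chi(s_1)$. Thus $2\chi(s_1)\ge(s_i-s_1)(s_d-s_i)$. Finally, $\varrho^{-2}=\chi(0)/\chi(s_1)=1+s_1s_d/\chi(s_1)$.
\end{proof}

If some eigenvalue lies in the middle third of $[\lambda_{n+1},\lambda_N]$, the spectral coarse model therefore has $1-\varrho=\mathcal O(\lambda_{n+1}/\lambda_N)$ almost everywhere. A constant stepsize is similarly limited, whatever the coarse space. By Cauchy interlacing for $\bA^{-1}$, every $\bP$ with $n$ columns has $s_1\le\lambda_{n+1}$ and $s_d\ge\lambda_{N-n}$. Hence for every $\alpha$,
\begin{equation}\label{eq:constant}
\|\bI-\alpha\bS\|\ge\frac{s_d-s_1}{s_d+s_1}\ge\frac{\lambda_{N-n}-\lambda_{n+1}}{\lambda_{N-n}+\lambda_{n+1}}.
\end{equation}

\subsection{The Tilted Coarse Model}

The \emph{tilted coarse model} uses the prolongation operator
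\[
\bP_\varphi=[\bu_1,\dots,\bu_{n-1},\ \cos\varphi\,\bu_n+\sin\varphi\,\bu_N].
\]
Take $\bQ=[\bu_{n+1},\dots,\bu_{N-1},\ \cos\varphi\,\bu_N-\sin\varphi\,\bu_n]$. By (\ref{eq:BS}), both $\bB$ and $\bS$ are diagonal. They share the entries $\lambda_{n+1},\dots,\lambda_{N-1}$, and their last entries are, respectively,
\begin{equation}\label{eq:means}
\lambda_N\cos^2\varphi+\lambda_n\sin^2\varphi
\qquad\text{and}\qquad
\Bigl(\frac{\cos^2\varphi}{\lambda_N}+\frac{\sin^2\varphi}{\lambda_n}\Bigr)^{-1}.
\end{equation}
These are the arithmetic and harmonic means of the same two numbers with the same weights. If $\lambda_{N-1}<\lambda_N$ and $\varphi\ne0$ is small, the following assumption is therefore satisfied.

\begin{assumption}\label{as:tilt}
We have $b_i=s_i$ for $i<d$, and $b:=b_d=s_d+\delta$ with $\delta>0$.
\end{assumption}

Under this assumption $\theta$ takes its values in $[s_1,b]$, and we write
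\begin{equation}\label{eq:params}
D=b-s_1,\qquad K=\frac b{s_1},\qquad a=\frac\delta D\in(0,1),\qquad
\eta=\max\Bigl\{\frac{\delta}{b-s_{d-1}},\,10a\Bigr\}.
\end{equation}

The case $d=2$ shows what to expect. If $\bg_k$ has two coordinates, then the ratio $\xi$ of the second to the first evolves by
\begin{equation}\label{eq:boole}
\xi\mapsto a\xi-\frac{1-a}{\xi}.
\end{equation}
At $a=0$ this map is an involution, which is the zigzag. For $0<a<1$ it is a generalized Boole transformation. Such maps send Cauchy laws to Cauchy laws \cite{Letac,Aaronson}, and this one preserves the standard Cauchy law. Under that law, $\theta=(s_1+b\xi^2)/(1+\xi^2)$ has the arcsine distribution on $[s_1,b]$. For $d>2$ the intermediate components also influence the stepsize, and the task of the next section is to control them.

\section{Convergence of NeMO with the Tilted Model}\label{sec:conv}

Assumption \ref{as:tilt} is in force in this section, except in Proposition \ref{prop:opposite}. We first show that the inverse branches of $T$ define a Markov operator with an explicit action on resolvents. We then prove that the time averages of almost every run are invariant under this operator, and use this to compare the stepsizes with the arcsine law.

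\subsection{An Invariant Measure}

For $q\in\Delta$ define the rational functions
\[
F_q(z)=\sum_{i=1}^dq_i\frac{b_i-z}{(s_i-z)^2}=\sum_{i=1}^d\frac{q_i}{s_i-z}+\frac{\delta q_d}{(s_d-z)^2},
\qquad
\Phi_q(z)=(z-s_1)(s_d-z)F_q(z).
\]
The partial fraction argument below is of the kind introduced by Boole \cite{Boole}.

\begin{lemma}\label{lm:roots}
The function $\Phi_q$ has exactly $d$ zeros $z_1,\dots,z_d$, all simple and in $(s_1,b)$. The point $q$ has exactly $d$ preimages $p^1,\dots,p^d$ under $T$, and $\theta(p^j)=z_j$. The numbers $\pi_j=1/\Phi_q'(z_j)$ are positive and satisfy
\begin{equation}\label{eq:pf}
\sum_{j=1}^d\pi_j=1,\qquad \sum_{j=1}^d\frac{\pi_j}{z-z_j}=\frac1{\Phi_q(z)}.
\end{equation}
\end{lemma}
\begin{proof}
The singularity at $s_1$ is removable, with $\Phi_q(s_1)=-(s_d-s_1)q_1\neq0$. The other poles are simple, and $\Phi_q(z)/z\to1$ at infinity. Hence, for a real constant $c$,
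\[
\Phi_q(z)=z-c+\sum_{i=2}^d\frac{c_i}{s_i-z},
\]
where $c_i=q_i(s_i-s_1)(s_d-s_i)$ for $1<i<d$ and $c_d=\delta q_d(s_d-s_1)$. All the $c_i$ are positive. So $\Phi_q'>0$ on the real line, and $\Phi_q$ increases from $-\infty$ to $\infty$ on each of the $d$ intervals cut out by its poles. Its numerator has degree $d$, so there are no further zeros. Expanding $1/\Phi_q$ in partial fractions and letting $z\to\infty$ gives (\ref{eq:pf}).

By (\ref{eq:T}), a preimage $p$ with $\theta(p)=z$ must have the form
\begin{equation}\label{eq:pre}
p_i=\frac{q_i}{Z(s_i-z)^2},\qquad Z=\sum_i\frac{q_i}{(s_i-z)^2}.
\end{equation}
For any real $z\notin\{s_1,\dots,s_d\}$, the point (\ref{eq:pre}) satisfies $\theta(p)-z=F_q(z)/Z$. It is therefore a preimage with $\theta(p)=z$ exactly when $z$ is one of the $z_j$. In particular $z_j\in(s_1,b)$.
\end{proof}

We define an operator $\cL$ and a measure $m$ on $\Delta$ by
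\[
(\cL\phi)(q)=\sum_{j=1}^d\pi_j\,\phi(p^j),\qquad dm=\sqrt{p_1p_d}\;dy_2\cdots dy_d .
\]
The measure $m$ has the same null sets as Lebesgue measure. It is infinite when $d\ge3$.

\begin{lemma}\label{lm:inv}
The determinant $J$ never vanishes, and for all measurable $\phi,\psi\ge0$,
\begin{equation}\label{eq:dual}
\int\phi\cdot(\psi\circ T)\,dm=\int(\cL\phi)\,\psi\,dm .
\end{equation}
In particular, $m$ is invariant under $T$.
\end{lemma}
\begin{proof}
Let $p=p^j$ be a preimage of $q$, and let $z=z_j$. By (\ref{eq:pre}) and Lemma \ref{lm:jac},
\[
F_q'(z)=Z+\frac{2\delta q_d}{(s_d-z)^3}=Z\Bigl(1+\frac{2\delta p_d}{s_d-z}\Bigr)=-ZJ(p).
\]
Also $(z-s_1)(s_d-z)F_q'(z)=\Phi_q'(z)>0$. Hence $J(p)\ne0$, and
\[
\frac{\sqrt{p_1p_d}}{|J(p)|}
=\frac{\sqrt{q_1q_d}}{Z\,|z-s_1|\,|s_d-z|}\cdot\frac{Z}{|F_q'(z)|}
=\pi_j\sqrt{q_1q_d}.
\]
The change of variables formula, summed over the preimages, gives (\ref{eq:dual}). Invariance follows from $\cL1=1$.
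\end{proof}

\subsection{Time Averages}

Since $m$ can be infinite, Birkhoff's theorem does not identify the time averages that we need. We use a counting argument instead, in the spirit of those that relate typical orbits to equilibrium states \cite{Keller}. In $k$ steps, a typical orbit stays in a region whose measure is polynomial in $k$. Within that region, a deviation from the desired average has exponentially small measure.

\begin{lemma}\label{lm:avg}
Let $\phi$ be bounded and measurable on $\Delta$. For almost every $p^{(0)}$,
\[
\lim_{k\to\infty}\frac1k\log p_1^{(k)}=0
\qquad\text{and}\qquad
\lim_{k\to\infty}\frac1k\sum_{j=0}^{k-1}(\phi-\cL\phi)(p^{(j)})=0 .
\]
\end{lemma}
\begin{proof}
For integers $j\ge1$ let
\[
\Omega_j=\{\|y\|_\infty\le j^2\},\qquad
G_j=\Omega_j\cap\bigl\{\min_i|\theta-s_i|\le De^{-j}\bigr\},\qquad V_j=(2j^2)^{d-1}.
\]
The density of $m$ is at most one, so $m(\Omega_j)\le V_j$. On $\Omega_j\setminus G_j$ every $|\theta-s_i|$ lies in $(De^{-j},D]$. There (\ref{eq:Ty}) moves each coordinate by at most $2j$, and so $T(\Omega_j\setminus G_j)\subset\Omega_{j+1}$.

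We next bound $m(G_j)$. The part where $p_1p_d\le e^{-2j/3}$ has measure at most $e^{-j/3}V_j$. For the remaining part, note that everywhere on $\Delta$,
\[
\frac{\partial\theta}{\partial y_d}=p_d(b-\theta)\ge Dp_1p_d>0 .
\]
That part therefore meets each line parallel to the $y_d$-axis in a set of length at most $2dDe^{-j}/(De^{-2j/3})$. Altogether, $m(G_j)\le(2d+1)e^{-j/3}V_j$.

Let $E_l$ be the set of points $p$ such that $T^kp\in\Omega_{l+k}$ for all $k\ge0$. A point of $\Omega_l\setminus E_l$ has $T^kp\in G_{l+k}$ for some $k$. By invariance,
\[
m(\Omega_l\setminus E_l)\le\sum_{j\ge l}m(G_j)\longrightarrow0\qquad(l\to\infty).
\]
The sets $\Omega_l$ increase to $\Delta$, so almost every point belongs to some $E_l$. It suffices to prove both limits almost everywhere on a fixed $E_l$.

Let $\varepsilon>0$. By invariance,
\[
m\bigl(E_l\cap\{p_1^{(k)}\le e^{-\varepsilon k}\}\bigr)
\le m\bigl(\Omega_{l+k}\cap\{p_1\le e^{-\varepsilon k}\}\bigr)\le e^{-\varepsilon k/2}V_{l+k}.
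\]
This is summable in $k$, and the Borel--Cantelli lemma gives the first limit.

For the second limit, let $|\phi|\le M$, and put $\psi=\phi-(\cL\phi)\circ T$ and $\Sigma_k=\sum_{j<k}\psi\circ T^j$. Hoeffding's lemma \cite{Hoeffding} states that $\mathbb E e^{\tau(X-\mathbb EX)}\le e^{\tau^2M^2/2}$ for all real $\tau$ whenever $|X|\le M$. Applied to the probabilities $\pi_j$, it gives $\cL(e^{\tau\psi})\le e^{\tau^2M^2/2}$. Using (\ref{eq:dual}) $k$ times, we obtain
\[
\int e^{\tau\Sigma_k}\,(\mathbf 1_{\Omega_{l+k}}\circ T^k)\,dm\le e^{k\tau^2M^2/2}\,V_{l+k}.
\]
Markov's inequality with $\tau=\pm\varepsilon/M^2$ now yields
\[
m\bigl(E_l\cap\{|\Sigma_k|\ge\varepsilon k\}\bigr)\le2e^{-k\varepsilon^2/(2M^2)}V_{l+k}.
\]
This is also summable, so $\Sigma_k/k\to0$ almost everywhere on $E_l$. The sum in the statement differs from $\Sigma_k$ by at most $2M$.
\end{proof}

\subsection{Comparison with the Arcsine Law}

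We apply Lemma \ref{lm:avg} to a one-parameter family of functions. For $w>0$ let
\[
\ell_w(s)=\frac{(s-s_1)+w^2(b-s)}{D},\qquad
h_w(p)=\frac{w}{\ell_w(\theta(p))},\qquad
w_+=aw+\frac{1-a}{w}.
\]
In the variable $\xi$ of (\ref{eq:boole}), $h_w$ is the ratio of the Cauchy densities with scales $w$ and $1$. In particular, every $h_w$ has mean one when $\theta$ follows the arcsine law on $[s_1,b]$. The next lemma shows that, over a wide range of $w$, the intermediate components can only increase $\cL h_w$ relative to its form for $d=2$.

\begin{lemma}\label{lm:compare}
For all $w>0$ and $q\in\Delta$,
\begin{equation}\label{eq:Lh}
(\cL h_w)(q)=w_+\Bigl(q_d+\sum_{i<d}q_i\frac{w^2w_+^2}{\ell_w(s_i)}\Bigr)^{-1}.
\end{equation}
If $d=2$, then $\cL h_w=h_{w_+}$. For any $d$, if $\eta\le1/3$, then $\cL h_w\ge h_{w_+}$ whenever
\[
w\le1\qquad\text{or}\qquad 1+15\eta\le w^2\le\frac1{9a\eta}.
\]
\end{lemma}
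\begin{proof}
Let $\ell$ be an affine function without zeros in $[s_1,b]$. Then
\[
\sum_j\frac{\pi_j}{\ell(z_j)}=\Bigl(\ell(s_1)\,\ell(s_d)\sum_iq_i\frac{\ell(b_i)}{\ell(s_i)^2}\Bigr)^{-1}.
\]
Indeed, this is (\ref{eq:pf}) for $\ell(s)=1$ and for $\ell(s)=s-z$, and both sides scale in the same way with $\ell$. Since $\ell_w(s_1)=w^2$, $\ell_w(s_d)=ww_+$ and $\ell_w(b)=1$, we obtain (\ref{eq:Lh}).

On the other hand, $\ell_{w_+}$ is affine, so
\[
h_{w_+}(q)=w_+\Bigl(q_d+\sum_{i<d}q_i\,\ell_{w_+}(s_i)\Bigr)^{-1}.
\]
The terms with $i=1$ in the two formulas agree, which settles the case $d=2$. It remains to show that $\ell_w(s_i)\ell_{w_+}(s_i)\ge w^2w_+^2$ for $1<i<d$.

Put $X=w^2-1$ and $\gamma=(b-s_i)/D$. By (\ref{eq:params}), $a/\eta\le\gamma<1$ and $a\le\eta/10\le1/30$. Using $ww_+=1+aX$, we compute
\begin{align*}
\frac{\ell_w(s_i)\ell_{w_+}(s_i)-w^2w_+^2}{1-\gamma}
&=1-w^2w_+^2-\gamma(w^2-1)(w_+^2-1)\\
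&=\frac{\gamma X^2(1-2a-a^2X)}{1+X}-aX(2+aX).
\end{align*}
For $-1<X\le0$ both terms are nonnegative. For $X>0$ it is enough that $1-2a-a^2X\ge\eta(2+aX)(1+1/X)$, that is,
\[
2a+a^2X+2\eta+\frac{2\eta}X+a\eta X+a\eta\le1 .
\]
When $15\eta\le X\le1/(9a\eta)$, the six terms are at most $\frac6{90}$, $\frac1{90}$, $\frac{60}{90}$, $\frac{12}{90}$, $\frac{10}{90}$ and $\frac1{90}$. These bounds add up to one.
\end{proof}

A \emph{limit law} of a run is a weak limit point of the measures $\frac1k\sum_{j<k}\delta_{p^{(j)}}$ on the closed simplex.

\begin{lemma}\label{lm:H}
For almost every $p^{(0)}$ and every limit law $\nu$ of its run, the function $H(w)=\int h_w\,d\nu$ has the following properties.
\begin{itemize}
\item[(i)] If $d=2$, then $H(w)=1$ for all $w>0$.
\item[(ii)] If $\eta\le1/3$ and $w_*=3\sqrt{a\eta}$, then
\[
H(w)\ge\frac{\min\{1,w/w_*\}}{\sqrt{1+15\eta}}\qquad\text{for }0<w\le1 .
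\]
\end{itemize}
\end{lemma}
\begin{proof}
By (\ref{eq:Lh}), both $h_w$ and $\cL h_w$ extend to the closed simplex, jointly continuously in $w$ and the point. We apply Lemma \ref{lm:avg} to $h_w$ for all rational $w$ and then use continuity. Outside a single null set, every limit law satisfies
\[
H(w)=\int\cL h_w\,d\nu\qquad\text{for all }w>0 .
\]
Hence $H(w)\ge H(w_+)$ in the ranges given in Lemma \ref{lm:compare}, and $H(w)=H(w_+)$ for all $w$ if $d=2$.

For $w\ne1$, the number $w_+$ lies strictly between $w$ and $1/w$. The continuous function $\max\{w,1/w\}$ therefore decreases strictly under $w\mapsto w_+$, except at $w=1$, and every orbit of this map converges to $1$. Since $H$ is continuous and $H(1)=1$, part (i) follows.

For (ii), let $W=\sqrt{1+15\eta}$. On $[s_1,b]$ we have $\ell_w\le\max\{1,w^2\}$, so $H(w)\ge\min\{w,1/w\}$. Thus $H\ge1/W$ on $[1/W,W]$. Now let $w\in[w_*,1]$. Its orbit stays in $[w_*,1/w_*]$ and enters $[1/W,W]$ after finitely many steps. Until then it lies in the ranges of Lemma \ref{lm:compare}, so $H$ does not increase along it. Hence $H(w)\ge1/W$. Finally, $h_w/w$ is nonincreasing in $w$, which gives $H(w)\ge(w/w_*)H(w_*)$ for $w<w_*$.
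\end{proof}

\subsection{The Accelerated Rate}

The logarithmic contraction of the lowest component is a positive combination of the functions $h_w$. The lower bound on $H$ therefore translates into a rate of convergence.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{as:tilt} holds and that $\eta\le1/3$. For almost every starting point,
\[
\log\frac1\varrho\ \ge\ \frac1{\sqrt{1+15\eta}}\left(\log\frac{\sqrt K+1}{\sqrt K-1}-\frac{10}3\sqrt{a\eta}\right),
\]
where $K$, $a$ and $\eta$ are defined in (\ref{eq:params}).
\end{theorem}
\begin{proof}
Cycle $j$ multiplies the component of $\bg_j$ in the first eigenspace by $1-s_1/\theta_j$. The norm of this component is $(p_1^{(j)})^{1/2}\|\bg_j\|$. The first limit in Lemma \ref{lm:avg} therefore gives, almost everywhere,
\begin{equation}\label{eq:rate}
\log\varrho=\limsup_{k\to\infty}\frac1k\sum_{j<k}\log\Bigl(1-\frac{s_1}{\theta_j}\Bigr).
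\end{equation}

Fix $p\in\Delta$, and put $\theta=\theta(p)$ and $t=(\theta-s_1)/D$, so that $\ell_w(\theta)=t+w^2(1-t)$. For $0<w<1$,
\[
\frac{d}{dw}\log\frac{(1-w^2)\,t}{\ell_w(\theta)}=-\frac{2h_w(p)}{1-w^2}.
\]
The fraction inside the logarithm equals $1$ at $w=0$, and it equals $1-s_1/\theta$ at $w_0=K^{-1/2}$. Hence
\begin{equation}\label{eq:mix}
\log\Bigl(1-\frac{s_1}{\theta(p)}\Bigr)=-\int_0^{w_0}\frac{2h_w(p)}{1-w^2}\,dw .
\end{equation}

Choose a subsequence that realizes the upper limit in (\ref{eq:rate}) and converges to a limit law $\nu$. Restricting the integral in (\ref{eq:mix}) to $[\varepsilon,w_0]$ gives an upper bound that is continuous on the closed simplex. We average this bound along the subsequence and then let $\varepsilon\to0$. With Lemma \ref{lm:H}(ii), this gives
\[
\log\frac1\varrho\ge\int_0^{w_0}\frac{2H(w)}{1-w^2}\,dw
\ge\frac1{\sqrt{1+15\eta}}\left(\log\frac{1+w_0}{1-w_0}-\int_0^{w_*}\frac{2(1-w/w_*)}{1-w^2}\,dw\right).
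\]
Since $w_*^2=9a\eta\le1/10$, the last integral is at most $w_*/(1-w_*^2)\le\frac{10}3\sqrt{a\eta}$.
\end{proof}

\begin{corollary}\label{cor:main}
Suppose $\lambda_{N-1}<\lambda_N$ and $1\le n\le N-2$. There are constants $C,\varphi_0>0$, depending only on $\bA$ and $n$, with the following property. If $0<|\varphi|\le\varphi_0$, then NeMO with the prolongation operator $\bP_\varphi$ satisfies
\[
\varrho\le\frac{\sqrt{\lambda_N}-\sqrt{\lambda_{n+1}}}{\sqrt{\lambda_N}+\sqrt{\lambda_{n+1}}}+C\varphi^2
\]
for almost every starting point.
\end{corollary}
\begin{proof}
Both numbers in (\ref{eq:means}) equal $\lambda_N+\mathcal O(\varphi^2)$. For small $\varphi\neq0$, Assumption \ref{as:tilt} thus holds with $s_1=\lambda_{n+1}$ and $s_{d-1}=\lambda_{N-1}$. Moreover, $a$ and $\eta$ are $\mathcal O(\varphi^2)$, and $K=\lambda_N/\lambda_{n+1}+\mathcal O(\varphi^2)$. Apply Theorem \ref{thm:main}.
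\end{proof}

Corollary \ref{cor:main} and Proposition \ref{prop:akaike} answer the question of the introduction. Suppose $\lambda_N/\lambda_{n+1}$ is large and some eigenvalue lies in the middle third of $[\lambda_{n+1},\lambda_N]$. At $\varphi=0$, almost every run needs on the order of $\lambda_N/\lambda_{n+1}$ cycles per digit in the long term. For every sufficiently small $\varphi\neq0$, the square root of this number suffices.

\subsection{Sharpness}

When $d=2$ the rate can be found exactly, with no restriction on $\delta$. For the tilted model this is the case $\lambda_{n+1}=\lambda_{N-1}$. It shows that the leading term of Corollary \ref{cor:main} cannot be lowered for any $N$, $n$ and $\lambda_N/\lambda_{n+1}$.

\begin{proposition}\label{prop:exact}
Suppose that Assumption \ref{as:tilt} holds with $d=2$. For almost every starting point, the empirical distribution of the reciprocal stepsizes $\theta_k$ converges to the arcsine law on $[s_1,b]$, and
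\[
\varrho=\frac{\sqrt K-1}{\sqrt K+1}.
\]
\end{proposition}
\begin{proof}
Here $dm=dp_2/\sqrt{p_2(1-p_2)}$, so $m/\pi$ is a probability measure under which $\theta$ has the arcsine law. The values $H(w)$ for $0<w<1$ determine the Stieltjes transform of the law of $\theta$ on $(-\infty,s_1)$, and hence the law itself. By Lemma \ref{lm:H}(i), almost every run has $m/\pi$ as its only limit law. This invariant measure is therefore ergodic. By (\ref{eq:mix}), the function $\log(1-s_1/\theta)$ is integrable, with mean $\log\frac{1-w_0}{1+w_0}$. Birkhoff's theorem and (\ref{eq:rate}) complete the proof.
\end{proof}

The words ``almost every'' cannot be removed from these results. Choose $p$ supported on $\{1,d\}$ with $\theta(p)=(s_1+s_d)/2$. This is a fixed point of (\ref{eq:T}), and it has the Kantorovich factor $\varrho=(s_d-s_1)/(s_d+s_1)$.

The direction of the tilt also matters. Suppose $\lambda_n<\lambda_{n+1}<\lambda_N$, and tilt $\bu_n$ slightly towards $\bu_{n+1}$ instead of $\bu_N$. The computation (\ref{eq:means}) then places the mismatch at the bottom of the spectrum of $\bS$, and the slowest zigzag becomes attracting.

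\begin{proposition}\label{prop:opposite}
Suppose $b_i=s_i$ for $i>1$, and $b_1=s_1+\delta$ with $0<\delta<(s_d-s_1)/2$. Then $\varrho=(s_d-s_1)/(s_d+s_1)$ on a nonempty open set of starting points.
\end{proposition}
\begin{proof}
Put $r_i=p_i/p_1$ and $\tilde a=\delta/(s_d-s_1)\in(0,\frac12)$. The map $T$ becomes $r_i\mapsto r_i(s_i-\theta)^2/(s_1-\theta)^2$. On the $r_d$-axis it reads $r\mapsto r(1-\tilde a)^2/(r+\tilde a)^2$. This has the fixed point $r=1-2\tilde a$, at which $\theta=(s_1+s_d)/2$. The full Jacobian matrix at that point is triangular, with diagonal entries
\[
\Bigl(\frac{2s_i-s_1-s_d}{s_d-s_1}\Bigr)^2\quad(1<i<d)\qquad\text{and}\qquad\frac{3\tilde a-1}{1-\tilde a}.
\]
All of them have modulus less than one. Nearby orbits converge to the fixed point, and so $\theta_k\to(s_1+s_d)/2$, which gives the stated factor.
\end{proof}

\section{PDE-based Problems: Poisson's Equation in One Dimension}\label{sec:pde}

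We now show that the tilt arises in the model problem of \cite[Sections 4 and 5.1]{HKP}. As there, $N$ is even and denotes the number of mesh intervals. The fine model has $N-1$ variables and the matrix $N^2\operatorname{tridiag}(-1,2,-1)$. Rescaling $f$ does not change the iterates, so we divide by $4N^2$. The eigenpairs are then
\[
\lambda_j=\sin^2\frac{j\pi}{2N},\qquad(\bu_j)_i=\sqrt{\frac2N}\,\sin\frac{ij\pi}N,\qquad 1\le i,j\le N-1 ,
\]
and $\lambda_j+\lambda_{N-j}=1$.

\subsection{Interpolation as a Tilt}

For $j<N/2$, let $\tilde\bu_j$ be obtained by sampling $\bu_j$ at the even nodes and interpolating linearly. This leaves the even entries unchanged and multiplies the odd entries by $\cos(j\pi/N)$. Since $(\bu_{N-j})_i=(-1)^{i+1}(\bu_j)_i$, we recover the aliasing identity \cite{Briggs}
\[
\tilde\bu_j=\lambda_{N-j}\bu_j-\lambda_j\bu_{N-j}.
\]
In particular, interpolation tilts the first eigenvector precisely towards the last one.

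Let $\bv_j$ be the unit vector along $\lambda_j\bu_j+\lambda_{N-j}\bu_{N-j}$, which is orthogonal to $\tilde\bu_j$. With $\sigma_j=\lambda_j\lambda_{N-j}=\frac14\sin^2(j\pi/N)$, we have
\begin{equation}\label{eq:poisson}
\bv_j^T\bA\bv_j=\frac{1-3\sigma_j}{1-2\sigma_j},\qquad(\bv_j^T\bA^{-1}\bv_j)^{-1}=1-2\sigma_j .
\end{equation}
These formulas also hold for $\bv_{N/2}=\bu_{N/2}$, where both values are $1/2$.

\subsection{Convergence}

We first compare two coarse models that have a single variable.

\begin{corollary}\label{cor:poisson}
Let $N\ge12$ be even. For almost every starting point,
\[
\varrho\ge e^{-50/N^2}\quad\text{if }\bP=\bu_1,
\qquad\qquad
\varrho\le e^{-1/N}\quad\text{if }\bP=\tilde\bu_1 .
\]
\end{corollary}
\begin{proof}
Write $\sigma=\sigma_1\le1/50$, so that $\lambda_2=4\sigma$ and $\lambda_{N-2}=1-4\sigma$.

For $\bP=\bu_1$, apply Proposition \ref{prop:akaike} with $s_1=4\sigma\le0.08$, $s_i=\lambda_{N/2}=1/2$ and $0.98\le s_d\le1$. Then $(s_i-s_1)(s_d-s_i)\ge1/5$, and so $\varrho^{-2}\le1+10\sin^2(\pi/N)\le e^{100/N^2}$.

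For $\bP=\tilde\bu_1$, take $\bQ=[\bu_2,\dots,\bu_{N-2},\bv_1]$. By (\ref{eq:poisson}), Assumption \ref{as:tilt} holds with
\[
s_1=4\sigma,\qquad s_{d-1}=1-4\sigma,\qquad s_d=1-2\sigma,\qquad\delta=\frac{\sigma(1-4\sigma)}{1-2\sigma}<\sigma .
\]
Consequently,
\[
\frac\delta{b-s_{d-1}}=\frac{\delta}{\delta+2\sigma}<\frac13,\qquad
a=\frac{\sigma(1-4\sigma)}{1-7\sigma+8\sigma^2}\le1.08\,\sigma<\frac1{30}.
\]
Thus $\eta\le1/3$ and $\frac{10}3\sqrt{a\eta}\le2\sqrt\sigma$. Since $b<1$, we also have $\log\frac{\sqrt K+1}{\sqrt K-1}\ge2/\sqrt K\ge4\sqrt\sigma$. Theorem \ref{thm:main} gives
\[
\log\frac1\varrho\ge\frac{2\sqrt\sigma}{\sqrt6}=\frac{\sin(\pi/N)}{\sqrt6}\ge\frac1N. \qedhere
\]
\end{proof}

The angle between these two coarse vectors is $\mathcal O(N^{-2})$. Neither the tilt nor the line search gives the gain by itself. By (\ref{eq:constant}), any single coarse vector combined with any constant stepsize has an iteration matrix of spectral radius at least $\cos(2\pi/N)$.

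The full interpolation operator used in \cite{HKP} has range $\operatorname{span}\{\tilde\bu_j:j<N/2\}$. It tilts all the low modes at once, so Assumption \ref{as:tilt} holds only on certain invariant planes. For this operator we obtain a partial result.

\begin{proposition}\label{prop:full}
Let $\bP$ be the full linear interpolation operator. Every cycle multiplies $f(\bx_k)-f(\bx_\star)$ by at most $1/9$, so $\varrho\le1/3$ for every starting point. For each $j<N/2$ and almost every $\nabla f(\bx_0)$ in the plane spanned by $\bv_j$ and $\bv_{N/2}$,
\[
\varrho=\frac{\sqrt{K_j}-1}{\sqrt{K_j}+1}<3-2\sqrt2,\qquad K_j=\frac{2(1-3\sigma_j)}{1-2\sigma_j}.
\]
\end{proposition}
\begin{proof}
With $\bQ=[\bv_1,\dots,\bv_{N/2}]$, both $\bB$ and $\bS$ are diagonal, and (\ref{eq:poisson}) gives $\bB=\frac32\bI-\frac12\bS^{-1}$. Put $\tau=\bg_k^T\bS^{-1}\bg_k/\|\bg_k\|^2$. Then $f(\bx_k)-f(\bx_\star)=\tau\|\bg_k\|^2/2$, and the fine step lowers $f$ by $\|\bg_k\|^2/(2\theta_k)$. Since $\theta_k\tau=\tau(3-\tau)/2\le9/8$, at most $1/9$ of the gap remains, and the coarse step does not increase it.

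The plane spanned by $\bv_j$ and $\bv_{N/2}$ is invariant under (\ref{eq:reduced}). On it, Assumption \ref{as:tilt} holds with $d=2$, $s_1=1/2$ and $K=K_j<2$, so Proposition \ref{prop:exact} applies.
\end{proof}

\section{Comments and Perspectives}\label{sec:comments}

In a line search method, a coarse correction changes the later stepsizes as well as the current error. We have shown that this effect can reduce the number of cycles per digit to its square root. The ranking of coarse spaces given by two-grid theory therefore does not carry over to NeMO with exact line search.

The result explains a mechanism and is not a proposal for a solver. It concerns quadratic objectives, exact arithmetic and zero switching tolerances, and it requires the mismatch between $\bB$ and $\bS$ to be confined to the top eigenspace. It is also asymptotic. As $\varphi\to0$, any fixed number of cycles approaches the corresponding cycles of the spectral model, so the acceleration takes longer to appear.

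Two questions remain open. For $d\ge3$ we have proved only an upper bound on $\varrho$, and we conjecture that Proposition \ref{prop:exact} holds for all $d$ and all $\delta>0$. Second, when several modes are tilted, $F_q$ can have nonreal zeros, and the proof of Lemma \ref{lm:inv} no longer applies. In particular, we do not know whether the bound $3-2\sqrt2$ of Proposition \ref{prop:full} holds for almost every starting point in the whole space.

\end{document}
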